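\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\score}{\textup{sc}}
\newcommand{\opt}{\textup{opt}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\PT}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\Ppoly}{\mathsf{P/poly}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Three ratings make the draft game hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the draft game of Galliot, Oijid and S\'enizergues, Alice and Bob alternately pick agents, and the score is the difference between the values of their optimal assignments. The game is known to be $\PSPACE$-complete when efficiencies may be exponentially large. We ask what happens when they are ratings from a fixed finite scale of nonnegative integers, and we answer for every scale. With at most two ratings, the optimal score and optimal strategies can be computed in polynomial time. With three or more, for instance $0$, $1$ and $2$, deciding whether the optimal score is positive is $\PSPACE$-complete, even if each agent is rated above the minimum in at most three tasks. On these scales it is also hard to avoid a heavy defeat, although strategy stealing guarantees Alice a nonnegative score. She has a deterministic polynomial-time strategy that never loses, or that loses by at most a constant, if and only if $\PT=\PSPACE$. Unless $\PSPACE\subseteq\Ppoly$, no deterministic polynomial-time strategy limits her loss to $O(n^{1-\varepsilon})$ on $n$ agents, for any $\varepsilon>0$.
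\end{abstract}

\section{Introduction}

\indent\textbf{The draft game.} Galliot, Oijid and S\'enizergues~\cite{GOS} introduced the \emph{competitive assignment problem}, or \emph{draft game}. Each agent of a common pool has an efficiency for each task. Alice and Bob pick agents in turn, and then each of them assigns their own agents to the tasks as well as possible. The score is Alice's total minus Bob's. It is shown in~\cite{GOS} that the optimal score lies between $0$ and the largest efficiency, and that the game is $\PSPACE$-complete, even when each agent has at most two nonzero efficiencies. The lower bound of $0$ comes from strategy stealing, and that paper asks for an explicit strategy attaining it.

Drafts in which each player maximizes their own utility have a longer history. Kohler and Chandrasekaran~\cite{KC} solved the case of two players with additive utilities, and Kalinowski et al.~\cite{KNWX} proved that computing equilibria is $\PSPACE$-hard when the number of players is unbounded. Recently, Goldberg, Hollender and Tyrovolas~\cite{GHT} obtained $\PSPACE$-hardness for one additive and one submodular player, and $\NP$-hardness for eleven players whose utilities are given by assignment problems.

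The reductions of~\cite{GOS} and~\cite{GHT} force the order of the picks by means of geometrically decreasing values. In~\cite{GOS}, the nonzero efficiencies are powers of $5$, and the number of distinct efficiencies grows with the instance. Actual drafts are quite different: athletes, cards and job candidates are usually rated on a short scale which does not depend on the size of the pool. No pick can then outweigh many others, and one could hope that the game becomes easy, or at least easy to play reasonably well.

\medskip

\indent\textbf{Our contribution.} We ask \emph{how many different ratings it takes to make the draft game hard}. The answer is three, whatever their values. With two ratings, a single matching computation solves the game. With three, the game is $\PSPACE$-complete.

The same threshold governs the quality of efficient play. On the scale $\{0,1,2\}$, the optimal score is always $0$, $1$ or $2$. Nevertheless, unless $\PSPACE\subseteq\Ppoly$, every deterministic polynomial-time strategy for Alice can be beaten by more than $n^{1-\varepsilon}$ points on some instances with $n$ agents, for any fixed $\varepsilon>0$. For comparison, arbitrary play loses at most $n$ points. We also show that a deterministic polynomial-time strategy ensuring a nonnegative score exists only if $\PT=\PSPACE$. If ``explicit'' is read as ``computable in polynomial time'' and $\PT\neq\PSPACE$, this answers the question of~\cite{GOS} in the negative.

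The closest precedent for these last statements is due to Bodwin and Grossman~\cite{BG}. They proved that finding a first move promised by strategy stealing is $\PSPACE$-hard, for poset games and for symmetric Maker-Maker games whose winning sets are given by circuits. We borrow two of their ideas: a pick can act as a bet on the outcome of a hard game, and conjunctions and disjunctions of copies make that outcome insensitive to the order of play. Our difficulty is that the bet must be checked by an assignment problem in which each agent has a bounded effect. We separate the agents into two tiers, which are drafted one after the other. While the first tier is being drafted, each agent of the second tier counts as half an agent for each player. As a result, an agent of the first tier can complete two half-filled tasks at once, and this is enough to encode a formula. The pairing strategies behind this count are transversal analogues of Lehman's solution of the Shannon switching game by two disjoint bases~\cite{Lehman}.

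\medskip

\indent\textbf{Overview of the results.} Section~\ref{sec:framework} introduces the two-tier game, embeds it in every scale with at least three ratings, and gives a bound on the outcome of its second phase. Section~\ref{sec:pspace} proves $\PSPACE$-completeness for these scales. Section~\ref{sec:play} uses many gadgets side by side to obtain the results on polynomial-time strategies. Section~\ref{sec:two} solves the game when each task has at most one nonzero rating, and deduces the case of two ratings. Section~\ref{sec:conclusion} gives two open questions.

\section{Framework and first general results}\label{sec:framework}

\subsection{The draft game on a scale}

An instance $\game$ of the draft game consists of $n$ agents and $t$ tasks, with a nonnegative efficiency for each agent in each task. For a set $S$ of agents, $\opt(S)$ is the maximum total efficiency of a matching between $S$ and the tasks. Agents and tasks may be left unmatched. The players alternately pick free agents, Alice first, until the agents are split into her set $\cA$ and Bob's set $\cB$. Alice maximizes and Bob minimizes the \emph{score} $\opt(\cA)-\opt(\cB)$. Its value under optimal play is denoted by $\score(\game)$. By~\cite{GOS}, we always have $\score(\game)\ge0$. Optimal scores and optimal picks can be computed in polynomial space, by exploring the game tree.

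A \emph{scale} is a finite set $E$ of nonnegative integers, called \emph{ratings}. An instance is \emph{on $E$} if all its efficiencies belong to $E$. The scale is fixed, while $n$ and $t$ are part of the input.

We often use \emph{pairing strategies}: given disjoint pairs of free agents, either player can obtain at least one agent from every pair, by answering the opponent in the same pair.

\subsection{The two-tier game}

A \emph{two-tier instance} $\cT$ is a bipartite graph between a set of agents and a set $T$ of tasks. An agent is \emph{qualified} for the tasks adjacent to it. The agents are divided into a set $H$ of \emph{heavy} agents and a set $L$ of \emph{light} agents, both of even size. Let $r(S)$ be the maximum size of a matching between $S$ and $T$ in this graph. For a fixed real number $w\ge1$, the \emph{two-tier game} is the draft game with $\opt$ replaced by
\[ v(S)=w\,|S\cap H|+r(S). \]
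Its optimal score is denoted by $\score(\cT)$. Our analysis of this game will hold for every $w\ge 1$. The first lemma is a variant of the domination argument of~\cite{GOS}.

\begin{lemma}\label{lem:heavy}
Consider a position of the two-tier game, with a given next player.
\begin{enumerate}[label=(\alph*),noitemsep]
\item If a player gives back a light agent in exchange for a free heavy agent, the optimal score does not get worse for that player.
\item The optimal score is unchanged if both players are required to pick a heavy agent whenever one is free.
\end{enumerate}
\end{lemma}

\begin{proof}
Replacing one agent of $S$ by another changes $r(S)$ by at most $1\le w$. Hence replacing a light agent $X$ by a heavy agent $X'$ never decreases $v$. Interchanging $X$ and $X'$ maps the game tree of the old position to that of the new one. At corresponding leaves, either the two partitions are equal, or the player has $X'$ instead of $X$ and the opponent has $X$ instead of $X'$. This proves (a). In particular, any heavy pick is at least as good as any light pick, and (b) follows by backward induction.
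\end{proof}

The game therefore consists of a \emph{heavy phase} followed by a \emph{light phase}. Since $|H|$ is even, the players get equally many heavy agents, Alice starts the light phase, and the score is $r(\cA)-r(\cB)$.

\begin{lemma}\label{lem:encode}
Let $E$ be a scale with $|E|\ge3$. There are $w\ge1$ and an integer $u\ge1$ such that every two-tier instance $\cT$ can be transformed in polynomial time into an instance $\game$ on $E$ with the following properties.
\begin{enumerate}[label=(\alph*),noitemsep]
\item The number of agents of $\game$ is at most linear in the number of vertices and edges of $\cT$. Each agent has at most three efficiencies larger than $\min E$.
\item $\score(\game)=u\cdot\score(\cT)$.
\item A strategy for Alice ensuring a score of at least $s$ on $\game$ yields, with polynomial overhead, a strategy ensuring at least $s/u$ on $\cT$.
\end{enumerate}
\end{lemma}

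\begin{proof}
Let $c<c+a<c+b$ be the three smallest ratings. We add pairs of identical agents, called \emph{twins}, in the first two of the following steps.

\emph{Step 1: reducing the degrees.} Suppose that an original agent $X$ is qualified for more than two tasks, among them $\tau$ and $\tau'$. Add a task $\sigma$ and two light twins qualified for $\sigma,\tau,\tau'$, and make $X$ qualified for $\sigma$ instead of $\tau$ and $\tau'$. A set $S$ of previously existing agents, together with one new twin $X'$, now has matching number $r(S)+1$. Indeed, an old matching can be extended by $X'\sigma$, unless it uses $X\tau$ (or, symmetrically, $X\tau'$), in which case we replace that edge by $X\sigma$ and $X'\tau$. Conversely, a new matching either has two edges of this last form, which we merge back, or has at most one edge meeting $\{X',\sigma\}$, which we delete. We repeat this until every original agent has degree at most $2$. The twins have degree $3$.

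\emph{Step 2: choosing efficiencies in $\{0,a,b\}$.} In this step, $T$ and $r$ refer to the graph obtained in Step 1. Set $(e,u)=(a,a)$ if $b\ge2a$, and $(e,u)=(b,b-a)$ otherwise. Then $u\le a$, $e-u\in\{0,a\}$, and $w:=(b-a)/u\ge1$. All efficiencies are $0$ except for the following.
\begin{itemize}[noitemsep]
\item A light agent has efficiency $e$ in the tasks for which it is qualified.
\item Each task of $T$ gets a pair of twins with efficiency $e-u$ in that task.
\item Each heavy agent $X$ has efficiency $b$ in a new task $\sigma_X$. It also gets a pair of twins, its \emph{proxies}, with efficiency $a$ in $\sigma_X$ and $e$ in the tasks for which $X$ is qualified.
\end{itemize}
Let $S$ be a set of agents from Step 1, and complete it with one twin from each pair of Step 2. We claim that its optimal assignment has value
\[ a|H|+(e-u)|T|+(b-a)|S\cap H|+u\,r(S). \]
A task of $T$ yields at most $e-u$, plus a bonus of $u$ if it goes to a qualified light agent or to the proxy of a qualified heavy agent. The task $\sigma_X$ yields at most $b$ if $X\in S$. If $X\notin S$, it yields at most $a$, and it yields $0$ if the proxy of $X$ works elsewhere. As $u\le a$, such a proxy brings no net bonus. The other bonuses correspond to a matching of $S$, so there are at most $r(S)$ of them. This proves the upper bound. It is attained by following a maximum matching of $S$, with proxies standing in for heavy agents, and filling the remaining tasks in the obvious way.

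Thus a set $S$ of original agents, with one twin from every pair of both steps, has value $u\,v(S)$ plus a constant.

\emph{Step 3: shifting.} Add tasks in which all efficiencies are $0$ until there are at least as many tasks as agents, and then add $c$ to every efficiency. The value of each team $S$ increases by $c|S|$. The number of agents is even, so no score changes. This defines $\game$, and (a) holds.

Either player can follow an optimal strategy for $\cT$ on the original agents, answer each twin with the other twin, and finish with a pairing strategy on the remaining twins. That player gets at least one twin from each pair, so (b) follows from the monotonicity of $\opt$. For (c), simulate Alice's strategy on $\game$, and let Bob answer each twin that she picks with the other twin. Her other picks form a strategy for $\cT$. Every pair of twins ends up split, so the simulated score is $u$ times the score in $\cT$.
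\end{proof}

\subsection{Certificates for the light phase}

Suppose that the heavy phase is over. Let $P$ be one of the players and $Q$ the other. For $Z\subseteq T$, let $L_Z$ be the set of light agents qualified for some task of $Z$. A \emph{certificate} for $P$ consists of a multiset $M$ of edges of $\cT$ and a set $Z\subseteq T$ such that:
\begin{itemize}[noitemsep]
\item in $M$, tasks and heavy agents of $P$ have degree at most $2$, light agents have degree at most $1$, and heavy agents of $Q$ have degree $0$;
\item no heavy agent of $Q$ is qualified for a task of $Z$, and $M$ uses no agent of $L_Z$.
\end{itemize}
Its \emph{gain} is
\[ \gamma=\bigl(2|Z|-|L_Z|\bigr)-\bigl(2|T|-|M|\bigr). \]
One should think of each task as needing two half-agents. The first term counts halves that $Q$ lacks in $Z$, and the second counts the halves that $P$ lacks in $M$.

\begin{lemma}\label{lem:certificate}
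Let $S_P$ and $S_Q$ denote the final teams. Given a certificate of gain $\gamma$, player $P$ can ensure $r(S_P)-r(S_Q)\ge\gamma/2$ if $P$ starts the light phase, and $r(S_P)-r(S_Q)\ge(\gamma-1)/2$ otherwise.
\end{lemma}

\begin{proof}
The components of $M$ are paths and even cycles, a double edge being a cycle. Light agents occur only as ends of paths. Consider a component with $m$ edges. If it contains no light agent, it has a matching of size at least $m/2$. If it is a path and $m$ is even, deleting either end leaves a matching of size $m/2$. When both ends are light, we pair them. In the remaining case, it is a path with $m$ odd and exactly one light end, which we call \emph{critical}. It has a matching of size $(m+1)/2$ with that end, and of size $(m-1)/2$ without it.

Let $U$ consist of $L_Z$ and the critical agents. These two sets are disjoint, and $U$ avoids the pairs already formed. Pair the agents of $U$ arbitrarily, leaving at most one out. If $P$ starts, then $P$ first picks the leftover agent, if there is one. In either case $P$ follows the pairing strategy.

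Put $\chi(X)=1/2$ if $P$ gets $X$, and $\chi(X)=-1/2$ otherwise. Then
\[ r(S_P)\ge\frac{|M|}{2}+\sum_{X\text{ critical}}\chi(X),
\qquad
r(S_Q)\le|T\setminus Z|+\frac{|L_Z|}{2}-\sum_{X\in L_Z}\chi(X). \]
Hence $r(S_P)-r(S_Q)\ge\gamma/2+\sum_{X\in U}\chi(X)$. The last sum is at least $0$ if $P$ starts, and at least $-1/2$ otherwise.
\end{proof}

\section{$\PSPACE$-completeness for three ratings}\label{sec:pspace}

\begin{theorem}\label{thm:pspace}
Let $E$ be a scale with $|E|\ge3$. Deciding whether an instance $\game$ on $E$ satisfies $\score(\game)>0$ is $\PSPACE$-complete, even if each agent has at most three efficiencies larger than $\min E$.
\end{theorem}

Membership in $\PSPACE$ was noted above. By Lemma~\ref{lem:encode}, it suffices to prove hardness for the two-tier game.

\subsection*{Overview of the construction}

The gadget has a special heavy agent, the \emph{key}. Its owner first plays a formula game on some heavy agents, and then proves to have won it by choosing one agent from each of many pairs, called \emph{links}. The efficiencies do not force the opponent to respect this order. Instead, an opponent who is the first to pick from a link can be left with both of its agents, and the key turns this into a gain.

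For use in Section~\ref{sec:play}, the gadget will tolerate a head start of fewer than $K$ picks for the opponent. Throughout, $K=10$.

\subsection*{The source problem}

A \emph{board} is a graph $\Gamma$ with a partition of its vertices into cliques $V_1,\dots,V_q$ and a set $Y$ of vertices of even size. A \emph{transversal} contains exactly one vertex from each $V_i$. A set $S\subseteq Y$ is \emph{good} if some independent transversal $I$ satisfies $I\cap Y\subseteq S$.

Consider the following game. First $Q$ claims fewer than $K$ elements of $Y$. Then $Q$ and $P$ alternately claim the other elements, with $Q$ starting and being allowed to pass. The board is \emph{positive} if $P$ can ensure that $P$'s set is good. It is \emph{negative} if $P$ can ensure that $Q$'s set is not good.

\begin{lemma}\label{lem:board}
Let $\Lambda$ be a language in $\PSPACE$. From a string $x$, one can compute in polynomial time a board which is positive if $x\in\Lambda$ and negative if $x\notin\Lambda$.
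\end{lemma}

\begin{proof}
In Schaefer's game on a CNF formula $\varphi$ without negations, Satisfier and Falsifier alternately claim variables, Satisfier first. Satisfier wins if $\varphi$ holds when exactly her variables are true. Deciding the winner is $\PSPACE$-complete~\cite{Schaefer}, so we can compute a formula $\varphi$ on which Satisfier wins if and only if $x\in\Lambda$. By monotonicity, the winner still wins if the opponent may pass. Take copies $\varphi_{ij}$ of $\varphi$ on disjoint sets of variables, and let
\[ F=\bigwedge_{i=1}^{K}\ \bigvee_{j=1}^{K+1}\varphi_{ij}. \]
Let $Y$ be the set of variables of $F$, whose size is even. We call the copies with first index $i$ the $i$-th row.

If Satisfier wins on $\varphi$, then $P$ always answers $Q$ in the same row. At $P$'s first move in a row, $Q$ has touched at most $K$ of its copies. So $P$ can play as Satisfier on an untouched copy until that copy is exhausted. In the end, $P$'s set satisfies $F$. If Falsifier wins on $\varphi$, then $P$ chooses a row avoided by $Q$'s head start and plays as Falsifier on each of its copies. In the end, $Q$'s set does not satisfy $F$.

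It remains to build a graph whose good sets are those satisfying $F$. Introduce new variables $z_{ij}$, the clause $\bigvee_j z_{ij}$ for each $i$, and the clause $\neg z_{ij}\vee C$ for each clause $C$ of $\varphi_{ij}$. An assignment of $Y$ satisfies $F$ if and only if it extends to one satisfying these clauses. Create a clique $\{z,\neg z\}$ for each variable $z$, old or new. For each clause, create a clique with one vertex per literal, and join that vertex to the opposite literal in the clique of its variable. Independent transversals correspond to satisfying assignments with a chosen true literal in each clause. Identify $Y$ with the positive literals in the cliques of the old variables. Since $F$ is monotone, a set is good if and only if it satisfies $F$.
\end{proof}

\subsection*{The gadget}

Given a board $\Gamma$, we define a two-tier instance $\cD(\Gamma)$, summarized in Figure~\ref{fig:gadget}. Its \emph{main tasks} are the vertices of $\Gamma$ and a \emph{root} $R$. The heavy agents come in \emph{couples}. Each couple has a task of its own, for which both of its agents are qualified. The couples and their other qualifications are as follows.
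\begin{itemize}[noitemsep]
\item Each $y\in Y$ has a \emph{variable agent}, qualified for $y$. These agents are grouped into couples arbitrarily.
\item Each edge $xy$ of $\Gamma$ has $K+1$ \emph{conflict links}. These are couples with one agent qualified for $x$ and the other for $y$.
\item Each main task has $K+1$ \emph{guard links}. These are couples in which one agent, the \emph{guard}, is qualified for that task.
\item In one last couple, one agent, the \emph{key}, is qualified for the tasks of all the links.
\end{itemize}
Every task has a light \emph{substitute}, qualified for that task only. Each clique $V_i$ has a light agent $G_i$, qualified for $R$ and for all the vertices of $V_i$. If necessary, we add a light agent with no qualification to make $|L|$ even. We call the gadget positive or negative when $\Gamma$ is.

\begin{figure}[t]
\centering
\begin{tabular}{l|l|l}
Couple & First agent & Second agent\\ \hline
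variables $y,y'$ & $y$ & $y'$\\
conflict link of an edge $xy$ & $x$ & $y$\\
guard link of a main task $\tau$ & $\tau$ & none\\
couple of the key & the task of every link & none
\end{tabular}
\caption{The qualifications of the heavy agents, apart from the task of their own couple. The light agents are the substitutes and the agents $G_i$.}
\label{fig:gadget}
\end{figure}

\subsection*{Evaluating the gadget}

Suppose that all heavy agents of the gadget have been picked. Let $\alpha$ and $\beta$ be the numbers of couples owned entirely by $P$ and by $Q$ respectively. The \emph{surplus} of a certificate for $P$ in the gadget is its gain minus $(\alpha-\beta)$.

In a disjoint union of gadgets, certificates can be combined and their gains add up. Moreover, the numbers $\alpha-\beta$ sum to zero, because the players have equally many heavy agents. Therefore, \emph{the gain of the combined certificate is the sum of the surpluses}.

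A main task is \emph{exposed} if $P$ has no heavy agent qualified for it. Let $f_i$ be the number of exposed vertices in $V_i$, and put
\[ \mu=\sum_{i=1}^q\max(f_i-1,0)+
\begin{cases}1&\text{if $R$ is exposed and $f_i\ge1$ for all $i$,}\\0&\text{otherwise.}\end{cases} \]

\begin{lemma}\label{lem:surplus}
Player $P$ has a certificate with surplus:
\begin{enumerate}[label=(\alph*),noitemsep]
\item $-\mu$, if $P$ owns the key or owns no link entirely;
\item $1-\mu$, if $P$ owns the key and $Q$ owns some link entirely;
\item $1$, if $P$ owns the key, all guards, and all heavy agents qualified for the vertices of some transversal $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $Z$ consist of the tasks of the $\alpha$ couples owned entirely by $P$. By assumption, no heavy agent of $Q$ is qualified for them. The set $L_Z$ consists of their substitutes, so $2|Z|-|L_Z|=\alpha$.

In $M$, join each heavy agent of $P$ to the task of its couple, and each task outside $Z$ to its substitute. The tasks of the couples now have degree $2$, except for $\beta$ of them which have degree $1$. Join each main task that is not exposed to a qualified heavy agent of $P$. This is allowed, as no heavy agent is qualified for two main tasks. Whenever $f_i\ge1$, join $G_i$ to an exposed vertex of $V_i$. Finally, if $R$ is exposed and $f_i=0$ for some $i$, join one such $G_i$ to $R$. We get $2|T|-|M|=\beta+\mu$, so the gain is $\alpha-\beta-\mu$.

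(b) In the certificate above, the key has degree $1$, and so does the task of a link owned by $Q$. Add the edge between them.

(c) Keep the edges of (a) at the tasks of the couples, and give each main task two of its guards instead of its previous edges. Then $2|T|-|M|=\beta$, and $M$ uses no light agent qualified for a main task. We can therefore add $I\cup\{R\}$ to $Z$. This adds $q+1$ tasks to $Z$ and $2q+1$ agents to $L_Z$, namely $q+1$ substitutes and $G_1,\dots,G_q$. The gain is $\alpha+1-\beta$.
\end{proof}

\subsection*{Two local strategies}

A link is \emph{untouched} if both of its agents are free. The first player to pick from a link \emph{opens} it.

We describe two strategies for $P$ in the heavy phase of one gadget, which may be part of a larger instance. At the start, $P$ owns no agent of the gadget except possibly the key, and $Q$ owns $j$ of its heavy agents. Each strategy declares some free heavy agents \emph{withheld}, and the other free heavy agents are \emph{available}. Whenever the strategy is called, it picks an available agent. We assume that it is called right after each pick of $Q$ in the gadget, provided that an agent is available there. It may also be called at any other turn of $P$ when an agent is available.

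\begin{lemma}[Defence]\label{lem:defence}
There is a strategy that withholds the agents of the untouched links and has the following guarantee, provided that $P$ never picks a withheld agent. At the end of the heavy phase, $P$ has a certificate with surplus at least $-1-\lfloor j/K\rfloor$. If the gadget is negative and $j<K$, then $P$ has one with surplus $0$.
\end{lemma}

\begin{proof}
If $Q$ has just opened a link, $P$ picks its other agent. Otherwise, if the gadget is negative, $j<K$ and some variable agent is free, $P$ follows the strategy on $Y$ that keeps $Q$'s set from being good. Here, a call that does not follow a pick of $Q$ in $Y$ counts as a pass by $Q$. In all other cases, $P$ picks any available agent.

In the end $P$ owns no link entirely, so Lemma~\ref{lem:surplus}(a) applies. Every link that was untouched at the start is split. If both ends of an edge of $\Gamma$ are exposed, then $Q$ owns its $K+1$ links entirely, and so had an agent in each of them at the start. Hence there are at most $\lfloor j/K\rfloor$ such edges. The clique $V_i$ contains at least $f_i-1$ of them, which gives $\mu\le1+\lfloor j/K\rfloor$.

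Now let the gadget be negative and $j<K$. The exposed vertices are independent, so $f_i\le1$ for all $i$. If all $f_i$ were equal to $1$, the exposed vertices would form an independent transversal. The variable agents of its vertices in $Y$ would all belong to $Q$, so $Q$'s set would be good. Thus some $f_i$ is $0$, and $\mu=0$.
\end{proof}

\begin{lemma}[Attack]\label{lem:attack}
Suppose that the gadget is positive, $P$ owns the key, and $j<K$. There is a strategy that marks at most one agent as \emph{reserved}, withholds no other agent, and has the following guarantee. At the end of the heavy phase, $P$ has a certificate with surplus $0$ if $P$ has picked the reserved agent, and with surplus $1$ otherwise. An agent is reserved only at the start or when $Q$ opens a link.
\end{lemma}

\begin{proof}
As long as $Q$ has opened no link, $P$ plays as follows. While some variable agent is free, $P$ follows the strategy on $Y$ that produces a good set, with the same convention on passes as above. Once $Y$ is exhausted, $P$ fixes an independent transversal $I$ witnessing that $P$'s set is good. In each link, one agent is then declared \emph{wanted}. In a guard link, it is the guard. In a conflict link, it is the agent qualified for a vertex of $I$ if there is one, and either agent otherwise. This is well defined because $I$ is independent. From then on, $P$ picks the wanted agent of an untouched link, or any available agent if no link is untouched. If $Q$ never opens a link, then $P$ gets all wanted agents, and Lemma~\ref{lem:surplus}(c) gives surplus $1$.

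Otherwise, consider the first moment at which $Q$ has opened a link, which may be the start. Choose an agent of $Q$ in such a link, and reserve the other agent of that link. The reserved agent is free or already belongs to $Q$. At this moment, $Q$ has opened at most $K-1$ links.

Call \emph{bundle} the set of $K+1$ links of an edge of $\Gamma$, or the set of $K+1$ guard links of $R$. If $P$ has opened a link of a bundle, then $P$ owns its wanted agent. Every other bundle has at least two untouched links. We form a pair from one agent of each of these two links, taking the guards in the bundle of $R$. These pairs are disjoint and avoid the reserved agent. From now on, $P$ follows the pairing strategy, and picks any available agent when no answer is needed.

In the end, $P$ owns a guard of $R$ and an agent in some link of every edge. So $R$ is not exposed and the exposed vertices are independent, which gives $\mu=0$. Lemma~\ref{lem:surplus}(a) yields surplus $0$. If the reserved agent belongs to $Q$, then $Q$ owns a link entirely, and Lemma~\ref{lem:surplus}(b) yields surplus $1$.
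\end{proof}

By Lemma~\ref{lem:board}, Theorem~\ref{thm:pspace} follows once we show that $\score(\cD(\Gamma))>0$ for positive boards and $\score(\cD(\Gamma))\le0$ for negative boards. By Lemma~\ref{lem:heavy}, we may assume that the heavy agents are picked first.

\subsection*{Proof of sufficiency}

Let $\Gamma$ be positive. Alice picks the key and then follows Lemma~\ref{lem:attack} with $j=0$. At each of her turns in the heavy phase, the number of free heavy agents is even, so she never has to pick the reserved agent. She obtains a certificate of gain $1$ and starts the light phase. By Lemma~\ref{lem:certificate}, she ensures a positive score.

\subsection*{Proof of necessity}

Let $\Gamma$ be negative. Bob follows Lemma~\ref{lem:defence} with $j=0$. At each of his turns in the heavy phase, the number of free heavy agents is odd, so one of them lies outside the untouched links. He obtains a certificate of gain $0$. By Lemma~\ref{lem:certificate}, he ensures $r(\cA)-r(\cB)\le1/2$, so the score is at most $0$. This completes the proof of Theorem~\ref{thm:pspace}.\qed

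\section{Polynomial-time strategies for three ratings}\label{sec:play}

A \emph{polynomial-time strategy} is a deterministic polynomial-time algorithm which, given an instance and the picks made so far, returns Alice's next pick. It \emph{loses at most $f(n)$ on $E$} if, on every instance on $E$ with $n$ agents, it ensures a score of at least $-f(n)$ against every strategy of Bob.

\begin{theorem}\label{thm:play}
Let $E$ be a scale with $|E|\ge3$, and let $C\ge0$ and $0<\varepsilon\le1$ be constants.
\begin{enumerate}[label=(\alph*),noitemsep]
\item If some polynomial-time strategy loses at most $Cn^{1-\varepsilon}$ on $E$, then $\PSPACE\subseteq\Ppoly$.
\item Some polynomial-time strategy loses at most $C$ on $E$ if and only if $\PT=\PSPACE$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:pspace} does not imply this, since a strategy could secure a score of $0$ without finding out whether more is possible. We will show that Alice has to compete with Bob for the keys of the positive gadgets, and so has to recognize them.

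\begin{lemma}\label{lem:keys}
Consider the two-tier game on a disjoint union of gadgets, each given as positive or negative. Suppose that both players have made $m$ picks, that all of Bob's picks are keys of positive gadgets, and that there are $h$ other positive gadgets. Then Bob can ensure a score of at most $(4h-m+6)/8$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:heavy}, we may assume that Alice's $m$ agents are heavy and that the remaining heavy agents are picked first. A gadget is \emph{damaged} if it contains at least $K$ of Alice's $m$ agents. It is \emph{active} if it is not damaged and Bob owns its key, and \emph{passive} otherwise. At most $m/K$ gadgets are damaged, so the number $a$ of active gadgets is at least $m-m/K$.

Bob uses Lemma~\ref{lem:attack} in the active gadgets and Lemma~\ref{lem:defence} in the passive ones. He answers in the gadget where Alice has just picked if an agent is available there, and otherwise in any gadget with an available agent. If no agent is available anywhere, he picks a reserved agent. One is free in that case, because the number of free heavy agents is odd while the untouched links contain an even number of agents.

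Consider the first time that Bob picks a reserved agent. Every free heavy agent is then reserved or lies in an untouched link of a passive gadget, so no further agent will be reserved. Afterwards, whenever Alice opens a link, Bob picks its other agent. Thus he picks another reserved agent only right after Alice has picked one. If $\rho$ agents are reserved in total, Alice therefore gets at least $(\rho-1)/2$ of them. The total surplus of the active gadgets is at least
\[ (a-\rho)+\frac{\rho-1}{2}\ge\frac{a-1}{2}. \]

A passive gadget that is not damaged has surplus $0$ if it is negative, and at least $-1$ otherwise. There are at most $h$ gadgets of the second kind. A damaged gadget containing $j\ge K$ of Alice's first $m$ agents has surplus at least $-1-j/K\ge-2j/K$. Since $K=10$, Bob has a certificate of gain
\[ \gamma\ge\frac{m-m/K-1}{2}-h-\frac{2m}{K}=\frac m4-h-\frac12. \]
By Lemma~\ref{lem:certificate}, he ensures a score of at most $(1-\gamma)/2\le(4h-m+6)/8$.
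\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:play}]
Fix a $\PSPACE$-complete language $\Lambda\subseteq\{0,1\}^*$ and a polynomial-time strategy that loses at most $f(n)\ge0$ on $E$.

\medskip
\noindent\emph{Extracting guesses from the strategy.} Take $k$ \emph{groups} of six strings each. The \emph{true label} of a group is the vector in $\{0,1\}^6$ recording which of its strings lie in $\Lambda$. For each group $i$ and each $z\in\{0,1\}^6$, Lemma~\ref{lem:board} provides a gadget $\cD_{i,z}$ which is positive if $z$ is the true label of the group and negative otherwise. Let $\cT$ be the disjoint union of these $64k$ gadgets, and let $n$ be the number of agents of its encoding by Lemma~\ref{lem:encode}. By part (c) of that lemma, we can simulate in polynomial time a strategy for Alice ensuring at least $-f(n)$ on $\cT$.

Given labels $z_1,\dots,z_k\in\{0,1\}^6$, true or not, we play the following \emph{opening} against this strategy. All groups are initially \emph{pending}. While at least two groups are pending, we let Alice pick. If she picks the key of a gadget $\cD_{i,z}$ with $i$ pending, we say that she \emph{guesses} $z$ for group $i$. The guess is a \emph{hit} if $z=z_i$. Bob answers as follows.
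\begin{itemize}[noitemsep]
\item After a guess for group $i$ that is not a hit, he selects group $i$.
\item After a hit for group $i$, that group stops being pending, and he selects the first pending group.
\item After any other pick, he selects the first pending group.
\end{itemize}
If $i'$ is the selected group, Bob picks the key of $\cD_{i',z_{i'}}$, and group $i'$ stops being pending. This pick is legal, since all keys of pending groups are free before each pick of Alice. Note that $z_i$ is not consulted until Alice has made a guess for group $i$ or Bob has selected it.

We claim that
\begin{equation}\label{eq:hits}
\text{if $k/16-2\ge f(n)$ and all labels are true, there are more than $k/10$ hits.}
\end{equation}
Indeed, suppose that the opening has $m$ rounds and $g\le k/10$ hits. At most one group is still pending, so Lemma~\ref{lem:keys} applies with $h=k-m\le g+1$. Bob can then continue the game so that the score is at most
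\[ \frac{5h-k+6}{8}\le\frac{5g+11-k}{8}<2-\frac k{16}\le-f(n), \]
a contradiction.

\medskip
\noindent\emph{Proof of (a).} We turn the hits into circuits by the standard next-bit and minimax arguments, as in~\cite{Yao} and~\cite{Impagliazzo}. For strings of length $\ell$, we have $n\le k\,p(\ell)$ for some polynomial $p\ge1$. Choose $k\ge64$, polynomially bounded in $\ell$, with $k^\varepsilon\ge32\,C\,p(\ell)$. Then $k/16-2\ge k/32\ge Cn^{1-\varepsilon}$, so \eqref{eq:hits} applies. Put $\lambda(x)=1$ if $x\in\Lambda$, and $\lambda(x)=-1$ otherwise.

Let $\pi$ be any distribution on $\{0,1\}^\ell$. Draw the $6k$ strings independently from $\pi$, draw a group $i$ uniformly and independently, and play the opening with the true labels. For $0\le j\le6$, let $B_j$ be the event that Alice makes a guess for group $i$ and that its first $j$ bits are correct. By \eqref{eq:hits}, $\Pr[B_6]>1/10>(2/3)^6$. Hence $\Pr[B_j]\ge\frac23\Pr[B_{j-1}]$ for some $j\ge1$.

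Let $x$ be the $j$-th string of group $i$. Set $\xi=0$ if $B_{j-1}$ fails. Otherwise, set $\xi=1$ or $\xi=-1$ according to whether the $j$-th bit of the guess is $1$ or $0$. Then
\[ \mathbb E[\xi\,\lambda(x)]=2\Pr[B_j]-\Pr[B_{j-1}]\ge\tfrac13\Pr[B_{j-1}]\ge\tfrac1{30}. \]
The value $\xi$ can be computed in polynomial time from $i$, $j$, the $6k$ strings, and the membership bits of the other $6k-1$ strings. By averaging, we can fix everything except $x$ and keep the inequality. So, for every $\pi$, there is a circuit $\xi$ with values in $\{-1,0,1\}$ such that $\mathbb E_{x\sim\pi}[\xi(x)\lambda(x)]\ge1/30$. Its size is bounded by a polynomial in $\ell$ that does not depend on $\pi$.

By the minimax theorem, there is a distribution on circuits of this size such that $\mathbb E_\xi[\xi(x)\lambda(x)]\ge1/30$ for every $x\in\{0,1\}^\ell$. By Hoeffding's inequality and a union bound over $x$, some sum of $O(\ell)$ such circuits has the sign of $\lambda(x)$ for every $x$. Hence $\Lambda\in\Ppoly$.

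\medskip
\noindent\emph{Proof of (b).} If $\PT=\PSPACE$, then Alice can compute optimal picks in polynomial time, and these ensure a nonnegative score.

Conversely, let $f(n)=C$. Part (a) with $\varepsilon=1$ gives $\PSPACE\subseteq\Ppoly$, which implies $\PSPACE=\Sigma_2^p$ by a theorem of Karp and Lipton~\cite{KL}. It therefore suffices to prove that $\PT=\NP$.

Fix a constant $k\ge16(C+2)$ and put $d=6k$. Given any $d$ strings, play the opening while choosing each label only when it is first consulted, in such a way that no guess is a hit. Choose any remaining label arbitrarily. By \eqref{eq:hits}, the labels are not all true. Thus, given $d$ instances of $\Lambda$, we can compute in polynomial time a vector in $\{0,1\}^d$ which is \emph{not} the vector of their answers.

We conclude with the pruning technique for membership comparable sets~\cite{AA,BKS,Ogihara}. Given a Boolean formula, we maintain a list of fewer than $2^d$ distinct binary words of the same length. If the formula is satisfiable, the list will contain a prefix of its lexicographically first satisfying assignment. We start from the empty word, and at each step we extend every word by one bit in both ways. While the list has at least $2^d$ words, we index $2^d$ of them by $\{0,1\}^d$. For each $i\le d$, we ask whether the first satisfying assignment exists and extends a word whose index has $i$-th bit $1$. These $d$ questions lie in $\PSPACE$, so they reduce to $\Lambda$, and we can exclude one vector of answers. If the correct prefix is among the indexed words, then its index is the vector of answers. We may therefore delete the word indexed by the excluded vector. When the words are complete assignments, we test each of them. This decides satisfiability in polynomial time.
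\end{proof}

\section{Efficient algorithms for two ratings}\label{sec:two}

We now turn to the easy side of the threshold, where each task may even have its own nonzero rating. A \emph{double assignment} gives each agent at most one task and each task at most two agents, using nonzero efficiencies only. One of maximum total efficiency can be found in polynomial time, by duplicating the tasks and solving an assignment problem~\cite{Kuhn}.

\begin{theorem}\label{thm:two}
Let $\game$ be an instance in which each task has a weight, and all nonzero efficiencies in that task are equal to its weight. Take a double assignment of maximum total efficiency, and let $w_1\ge\dots\ge w_p$ be the weights of the tasks that receive exactly one agent. Then
\[ \score(\game)=w_1-w_2+w_3-\dots+(-1)^{p+1}w_p, \]
and optimal strategies for both players can be computed in polynomial time.
\end{theorem}

\begin{proof}
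Let $X_i$ be the agent given to the task of weight $w_i$, and let $D$ be the total weight of the tasks that receive two agents. Put $W_1=w_1+w_3+\cdots$ and $W_2=w_2+w_4+\cdots$. The union of the two players' final assignments, with zero efficiencies omitted, is a double assignment. Hence every play satisfies
\[ \opt(\cA)+\opt(\cB)\le2D+W_1+W_2. \]
In both strategies below, two agents given to the same task are paired. Alice starts with $X_1$, if $p\ge1$, and also pairs $\{X_2,X_3\},\{X_4,X_5\},\dots$ This ensures $\opt(\cA)\ge D+W_1$, and hence $\opt(\cB)\le D+W_2$. Bob also pairs $\{X_1,X_2\},\{X_3,X_4\},\dots$ This ensures $\opt(\cB)\ge D+W_2$, and hence $\opt(\cA)\le D+W_1$. So $\score(\game)=W_1-W_2$.
\end{proof}

\begin{corollary}\label{cor:two}
On a scale with at most two ratings, the optimal score and optimal strategies can be computed in polynomial time. On $\{0,1\}$, the optimal score is $1$ if the maximum size of a double assignment is odd, and $0$ otherwise.
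\end{corollary}

\begin{proof}
Let $c$ be the smaller rating. Subtracting $c$ from every efficiency decreases $\opt(S)$ by $c\min(|S|,t)$. The final teams always have sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$, so all scores change by the same known amount. Theorem~\ref{thm:two} applies to the resulting instance.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined the complexity of the draft game on every fixed scale: it is polynomial with at most two ratings and $\PSPACE$-complete with at least three. Under standard assumptions, the guarantee that Alice can secure in polynomial time drops at the same point, from the optimal score to a loss that is almost linear in the number of agents.

Two questions remain. First, on $\{0,1,2\}$ our agents have up to three nonzero efficiencies, whereas those of~\cite{GOS} have two, with unbounded values. We do not know whether the game is hard on a fixed scale when each agent has at most two nonzero efficiencies. Second, each of our gadgets has polynomial size and yields only a constant gain, which is why Theorem~\ref{thm:play} stops at $n^{1-\varepsilon}$. It would be interesting to know whether some polynomial-time strategy loses only $o(n)$ on $\{0,1,2\}$.

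\begin{thebibliography}{99}

\bibitem{AA} M.~Agrawal and V.~Arvind. Quasi-linear truth-table reductions to p-selective sets. \emph{Theoretical Computer Science}, 158:361--370, 1996.

\bibitem{BKS} R.~Beigel, M.~Kummer, and F.~Stephan. Approximable sets. \emph{Information and Computation}, 120(2):304--314, 1995.

\bibitem{BG} G.~Bodwin and O.~Grossman. Strategy-stealing is non-constructive. In \emph{Proceedings of ITCS}, 2020. arXiv:1911.06907.

\bibitem{GOS} F.~Galliot, N.~Oijid, and J.~S\'enizergues. A two-player version of the assignment problem. arXiv preprint, February 2026.

\bibitem{GHT} P.~W. Goldberg, A.~Hollender, and G.~Tyrovolas. Equilibria of round-robin: computational hardness and fairness for few subadditive agents. arXiv:2609.18309, 2026.

\bibitem{Impagliazzo} R.~Impagliazzo. Hard-core distributions for somewhat hard problems. In \emph{Proceedings of FOCS}, pages 538--545, 1995.

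\bibitem{KNWX} T.~Kalinowski, N.~Narodytska, T.~Walsh, and L.~Xia. Strategic behavior when allocating indivisible goods sequentially. In \emph{Proceedings of AAAI}, 2013.

\bibitem{KL} R.~M. Karp and R.~J. Lipton. Some connections between nonuniform and uniform complexity classes. In \emph{Proceedings of STOC}, pages 302--309, 1980.

\bibitem{KC} D.~A. Kohler and R.~Chandrasekaran. A class of sequential games. \emph{Operations Research}, 19(2):270--277, 1971.

\bibitem{Kuhn} H.~W. Kuhn. The Hungarian method for the assignment problem. \emph{Naval Research Logistics Quarterly}, 2:83--97, 1955.

\bibitem{Lehman} A.~Lehman. A solution of the Shannon switching game. \emph{Journal of the Society for Industrial and Applied Mathematics}, 12(4):687--725, 1964.

\bibitem{Ogihara} M.~Ogihara. Polynomial-time membership comparable sets. \emph{SIAM Journal on Computing}, 24(5):1068--1081, 1995.

\bibitem{Schaefer} T.~J. Schaefer. On the complexity of some two-person perfect-information games. \emph{Journal of Computer and System Sciences}, 16(2):185--225, 1978.

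\bibitem{Yao} A.~C. Yao. Theory and applications of trapdoor functions. In \emph{Proceedings of FOCS}, pages 80--91, 1982.

\end{thebibliography}

\end{document}
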